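\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Strict Asymmetry of the Rate--Reliability Tradeoff for Deterministic Identification over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic identification code has two error exponents: $E_1$ for missed and $E_2$ for false identifications. For a pair of Gaussian signals only the sum $\sqrt{E_1}+\sqrt{E_2}$ matters. We show that for optimal codes it also matters how this sum is split. Consider the white Gaussian channel with any signal-to-noise ratio $S$, or more generally a linear Gaussian channel with a continuous positive spectral profile and signal-to-noise ratio at most $S$. The optimal rate $R(E_1,E_2)$ strictly increases when any part of the sum is moved from $E_2$ to $E_1$, provided that $R(E_1,E_2)\sqrt{E_2}>(4S+2\sqrt S)\sqrt{E_1}$. Hence the Sanov rate $R(E,0)$ strictly exceeds the Stein rate $R(0,E)$ whenever the latter is positive, and $R(E_1,E_2)<R(E_2,E_1)$ for all sufficiently small $E_1<E_2$. The proof does not determine these rates: it turns an arbitrary code into an exponentially larger one. For general linear Gaussian channels with bounded signal-to-noise ratio, we separate the two regimes at almost every rate at which the Stein exponent is positive.
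\end{abstract}

\section{Introduction}
In identification \cite{AD}, the receiver has one message in mind and asks whether it is the one that was sent. Each message therefore has its own binary test, and that test can fail in two ways. The two failures rarely cost the same: an alarm that is missed is a different matter from an alarm raised by mistake. It is thus useful to know which of them is more expensive to suppress. We study this question for codes without randomisation.

\begin{definition}
A \emph{deterministic identification (DI) code} with errors $(\lambda_1,\lambda_2)$ consists of a finite set $\cC$ of admissible code words and a decoding set $\cD_u$ for each $u\in\cC$, such that
\[
 \cG_u(\cD_u)\ge1-\lambda_1,\qquad \cG_v(\cD_u)\le\lambda_2\quad\text{for all } v\in\cC\setminus\{u\}.
\]
Here $\cG_v$ is the output distribution when $v$ is sent. Thus $\lambda_1$ bounds the probability of a \emph{missed} identification and $\lambda_2$ that of a \emph{false} one. We write $N=|\cC|$.
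\end{definition}

Over $n$ uses of a Gaussian channel, $\ln N$ can grow like $n\ln n$ \cite{SPBD}. Colomer, Deppe, Boche and Winter \cite{CDBW-Gauss}, extending their work on finite outputs \cite{CDBW-TCOM,CDBW-asym}, showed that the growth is only linear once $\lambda_1\approx e^{-nE_1}$ and $\lambda_2\approx e^{-nE_2}$. One positive exponent suffices for this. They treat the \emph{Stein regime} $(E_1,E_2)=(0,E)$ and the \emph{Sanov regime} $(E,0)$, and obtain the same upper bound in both. They later determined the linearithmic capacity of the white Gaussian channel, and matched their converse at leading order for small exponents \cite{CDBW-opt}. Huffmann and Boche \cite{HB} treat the capacity for general Gaussian noise. None of these results decides whether the optimal rate is symmetric in the two exponents, and we have not seen the question raised.

There is a good reason to expect symmetry. Two signals in standard Gaussian noise can be told apart with exponents $(E_1,E_2)$ exactly when their distance is, to leading order, at least $\sqrt{2n}(\sqrt{E_1}+\sqrt{E_2})$. A converse based on minimum distance, even with perfect knowledge of sphere packing, therefore sees only the sum $\sqrt{E_1}+\sqrt{E_2}$.

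We prove that the symmetry fails, and that false identifications are the more expensive error. For channels with a continuous positive spectral profile, including white noise at every signal-to-noise ratio, the optimal rate satisfies
\begin{align*}
 R(0,E)&<R(E,0)&&\text{whenever $E>0$ and $R(0,E)>0$},\\
 R(E_1,E_2)&<R(E_2,E_1)&&\text{whenever $0\le E_1<E_2\le E_*$},
\end{align*}
where $E_*>0$ depends on the channel. Both statements follow from Theorem~\ref{thm:main}, which gives strict monotonicity along the curves $\sqrt{E_1}+\sqrt{E_2}=\text{const}$ under an explicit condition. The published upper and lower bounds are too far apart to give such statements by comparison. Instead, we start from an arbitrary code and improve it.

Asymmetry is familiar when a single Gaussian is tested against a mixture of its shifts. It appears in the detection of one of several orthogonal signals \cite{NJ} and in the privacy analysis of the sampled Gaussian mechanism \cite{MTZ}. Chen's convexity theorem \cite{Chen} implies a non-strict inequality between the two relative entropies of such a pair. Our first step, a non-strict monotonicity, is of this kind. It uses Ehrhard's inequality \cite{Ehrhard} in the manner of Paouris and Valettas \cite{PV}. The main work is to obtain a strict gain in rate that holds for every code. For this we use the representation of relative entropy by a Brownian drift \cite{Lehec} and the covariance identity behind stochastic localisation \cite{Eldan,EAM}, together with the classical operations of expurgation and puncturing.

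\section{Channel model}
We use the linear Gaussian channel of \cite{CDBW-Gauss},
\[
 Y^n=Ax^n+Z^n,\qquad Z^n\sim\cN(0,\Sigma),\qquad \|x^n\|^2\le nP,
\]
with an invertible $A$ and a positive definite $\Sigma$ given for each $n$. Let $\nu_{n,1},\dots,\nu_{n,n}$ be the eigenvalues of $M=A^\top\Sigma^{-1}A$. After whitening the noise and rotating input and output, we may identify code words with vectors $v\in\RR^n$ such that
\begin{equation}\label{eq:model}
 \sum_{i=1}^n\frac{v_i^2}{\nu_{n,i}}\le nP,\qquad \cG_v=\cN(v,I_n).
\end{equation}
Throughout, we assume that $P\max_i\nu_{n,i}\le S$ for a constant $S$ and all $n$. Thus $\|v\|^2\le nS$, and any two code words are within distance $2\sqrt{nS}$.

We call the channel \emph{regular} if there is a continuous $f:[0,1]\to(0,\infty)$ such that, with the eigenvalues suitably ordered,
\[
 \max_i|\nu_{n,i}-f(i/n)|\longrightarrow0 .
\]
The additive white Gaussian noise (AWGN) channel with noise variance $\sigma^2$ is regular, with $S=P/\sigma^2$. So are circulant models of inter-symbol interference and coloured noise whose gain-to-noise spectrum is continuous and positive. Regularity serves only to relate different block lengths and to keep the gains away from zero.

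Logarithms are natural. A triple $(R,E_1,E_2)$ of non-negative numbers is \emph{achievable} if there are DI codes for all large $n$ with
\[
 \liminf_n\tfrac1n\ln N\ge R,\qquad \liminf_n\tfrac1n\ln\tfrac1{\lambda_i}\ge E_i,\qquad \limsup_n\lambda_i<1\quad(i=1,2).
\]
The \emph{rate--reliability function} $R(E_1,E_2)$ is the supremum of such $R$. In proofs we use the variables
\[
 \alpha=\sqrt{2E_1},\qquad\beta=\sqrt{2E_2},\qquad d=\alpha+\beta,
\]
and say that $R$ is achievable \emph{at} $(\alpha,\beta)$.

\section{Preliminaries}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. For $z\ge0$ we have $Q(z)\le e^{-z^2/2}$ and $\ln Q(z)=-z^2/2-O(\ln(2+z))$. The Neyman--Pearson lemma gives, for every set $\cD$,
\begin{equation}\label{eq:shift}
 \cG_v(\cD)\le Q(b)\quad\Longrightarrow\quad \cG_w(\cD)\le Q(b-\|v-w\|).
\end{equation}
In particular, a code with errors $(Q(a),Q(b))$ has minimum distance at least $a+b$. It follows that $d\le2\sqrt S$ at positive rates and, by comparing volumes, that $R(E_1,E_2)$ is finite when $d>0$.

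We also use Gaussian concentration \cite[Chs.~3 and 5]{BLM}. Under any $\cG_v$, a $\Delta$-Lipschitz function has variance at most $\Delta^2$, and it falls below its mean by $b\Delta$ or more with probability at most $e^{-b^2/2}$.

Fix a point $u$ and a finite non-empty set $\cT\not\ni u$. We say that $\cD$ \emph{separates $u$ from $\cT$ with errors} $(\lambda_1,\lambda_2)$ if $\cG_u(\cD)\ge1-\lambda_1$ and $\cG_v(\cD)\le\lambda_2$ for all $v\in\cT$. For a prior $\pi$ on $\cT$, put $\cG_\pi=\sum_v\pi(v)\cG_v$ and
\[
 L_\pi(y)=\ln\frac{\mathrm d\cG_\pi}{\mathrm d\cG_u}(y)=\ln\sum_{v\in\cT}\pi(v)\,e^{\langle v-u,y-u\rangle-\|v-u\|^2/2}.
\]
This function is convex and $\Delta$-Lipschitz, where $\Delta=\max_{v\in\cT}\|v-u\|$. It is real analytic, and it is not constant because $\cG_\pi\ne\cG_u$. Its level sets are therefore null. Let $\lambda_\pi(a)$ be the least value of $\cG_\pi(\cD)$ subject to $\cG_u(\cD)\ge\Phi(a)$.

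\begin{lemma}\label{lem:profile}
(i) For each $\pi$ there is a convex increasing function $g_\pi:\RR\to\RR$ with
\[
 \lambda_\pi(a)=\int_{-\infty}^a e^{g_\pi(z)}\varphi(z)\dd z,\qquad \int_{\RR}e^{g_\pi(z)}\varphi(z)\dd z=1.
\]
(ii) For each $a$, some set separates $u$ from $\cT$ with errors $(Q(a),\max_\pi\lambda_\pi(a))$. No test does better, even a randomised one.
\end{lemma}

\begin{proof}
(i) The map $\tau\mapsto\Phi^{-1}(\cG_u\{L_\pi\le\tau\})$ is a continuous increasing bijection from $(\inf L_\pi,\infty)$ onto $\RR$. Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}\circ\cG_u$ is concave under Minkowski convex combinations of convex sets. Since $L_\pi$ is convex, our map is concave. Its inverse $g_\pi$ is thus convex and increasing, and under $\cG_u$ the variable $L_\pi$ has the law of $g_\pi(\xi)$ with $\xi\sim\cN(0,1)$. The optimal set is $\{L_\pi\le g_\pi(a)\}$, by the Neyman--Pearson lemma. Both formulas follow.

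(ii) Consider the randomised tests that accept $u$ with probability at least $\Phi(a)$. Their vectors of acceptance probabilities under $(\cG_v)_{v\in\cT}$ form a convex set, which is compact by weak$^*$ compactness. The minimax theorem gives a saddle point, consisting of a test and a prior $\pi$. This test is optimal against $\cG_\pi$. As level sets are null, it equals the indicator of $\{L_\pi\le g_\pi(a)\}$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\pi$ minimise the relative entropy $D(\cG_\pi\|\cG_u)$ over priors on $\cT$, and let $D_*$ be the minimum. Under $\cG_\pi$, the variable $L_\pi$ has variance at most $\Delta^2$. Moreover, for each $b>0$, some set separates $u$ from $\cT$ with errors $(e^{-D_*+b\Delta},e^{-b^2/2})$.
\end{lemma}

\begin{proof}
Csisz\'ar's inequality for projections onto convex sets \cite{Csiszar} reads $D(\cG_v\|\cG_u)\ge D(\cG_v\|\cG_\pi)+D_*$ for $v\in\cT$. So the mean of $L_\pi$ under $\cG_v$ is at least $D_*$. The $\pi$-average of these means is $D_*$, so they all equal $D_*$ on the support of $\pi$. The variance bound follows. Now take the set $\{L_\pi\le D_*-b\Delta\}$. Markov's inequality for $e^{L_\pi}$ bounds its first error, and concentration bounds its second.
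\end{proof}

\section{Asymmetry of the Tradeoff}
Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a regular channel and exponents $E_1\ge0$, $E_2>0$ with
\begin{equation}\label{eq:condition}
 R(E_1,E_2)\sqrt{E_2}>(4S+2\sqrt S)\sqrt{E_1}.
\end{equation}
Then, for all $E_1'>E_1$ and $E_2'\ge0$ such that $\sqrt{E_1'}+\sqrt{E_2'}=\sqrt{E_1}+\sqrt{E_2}$,
\[
 R(E_1',E_2')>R(E_1,E_2).
\]
\end{theorem}

The proof combines three operations on codes. In Subsection~\ref{ssec:exchange} we change only the decoders, which increases $\alpha$ and keeps $d$ fixed. In Subsection~\ref{ssec:thin} we also discard code words, which increases $d$ at a controlled cost in rate. In Subsection~\ref{ssec:puncture} we delete coordinates, which increases the rate at a controlled cost in $d$. Condition \eqref{eq:condition} ensures that the combination yields a net gain. Subsection~\ref{ssec:consequences} draws the consequences.

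\subsection{Exchanging the errors of a fixed code book}\label{ssec:exchange}

\begin{proposition}\label{prop:exchange}
If a code book has decoding sets with errors $(Q(a),Q(b))$, then for every $t\ge0$ it has decoding sets with errors $(Q(a+t),Q(b-t))$. Consequently, a rate achievable at $(\alpha,\beta)$ is achievable at $(\alpha+t,\beta-t)$ for $0\le t\le\beta$.
\end{proposition}

\begin{proof}
Fix a code word $u$ and a prior $\pi$ on the others. Write $\lambda_\pi(a)=Q(b')$, so that $b'\ge b$. Put $c=a+b'$ and $\ell(z)=cz-c^2/2$. Since $e^{\ell(z)}\varphi(z)=\varphi(z-c)$, the function $w=(e^{g_\pi}-e^\ell)\varphi$ has integral zero over each of $(-\infty,a]$ and $[a,\infty)$.

By convexity, $\{g_\pi\le\ell\}$ is an interval. It contains $a$, for otherwise $w$ would be positive on one of the two half-lines. So on $[a,\infty)$ the function $w$ changes sign at most once, from non-positive to positive. Hence $\int_a^{a+t}w\le0$, which gives
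\[
 \lambda_\pi(a+t)\le\Phi(a+t-c)\le Q(b-t).
\]
Lemma~\ref{lem:profile}(ii) provides the new decoding set. For the last statement, with $t>0$, use the shift $\min\{t\sqrt n,b\}$ at block length $n$.
\end{proof}

For a code book with two words, this exchange is the best possible. A strict gain must therefore come from the size of the code.

\subsection{A gain from thinning}\label{ssec:thin}

\begin{theorem}\label{thm:thin}
Let $\alpha,\beta>0$ and $\alpha<\alpha'<d=\alpha+\beta$. There is $x_0>0$, depending only and continuously on $(\alpha,\beta,\alpha',S)$, with the following property. If $R$ is achievable at $(\alpha,\beta)$, and if $0<x\le x_0$ and $\alpha'x<R$, then
\[
 R-\alpha'x\quad\text{is achievable at}\quad(\alpha',\,d-\alpha'+x).
\]
The channel need not be regular.
\end{theorem}

Fix codes achieving $R>0$ at $(\alpha,\beta)$. By weakening the error bounds, we may assume that they are $(Q(a),Q(b))$ with $a/\sqrt n\to\alpha$, $b/\sqrt n\to\beta$ and $b\le\beta\sqrt n$. Define
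\begin{equation}\label{eq:constants}
 y_0=\min\Big\{\frac\alpha{20},\frac\beta{20},\alpha'-\alpha\Big\},\qquad
 \kappa=\frac{(d\,y_0)^4}{192\,S^{3/2}},\qquad
 \gamma=\min\Big\{\frac{y_0}2,\frac{\beta\kappa}{3d}\Big\}.
\end{equation}
A code word $v\ne u$ is \emph{near} $u$ if $\|v-u\|\le(d+y_0)\sqrt n$, and \emph{far} from $u$ otherwise. We show that the near words are few, and that the far words leave room to spare once $\alpha$ is increased. All asymptotic estimates in this subsection are uniform in $u$.

\begin{lemma}\label{lem:near}
Uniformly for $0\le y\le y_0$, the number $K$ of code words $v\ne u$ with $\|v-u\|\le(d+y)\sqrt n$ satisfies
\[
 K\le\exp\big(n(\alpha y+y^2/2)+o(n)\big).
\]
\end{lemma}

\begin{proof}
Translate $u$ to $0$. Put $\tau=(d+y)\sqrt n-b+1=(\alpha+y)\sqrt n+o(\sqrt n)$. For large $n$ we have $\alpha\sqrt n\le\tau\le a+b$. Move each of the $K$ words $v$ radially to $w=\tau v/\|v\|$. Then $\|v-w\|\le b-1$, so \eqref{eq:shift} gives $\cG_w(\cD_u)\le Q(1)<1/4$.

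The norms and the mutual distances of these words are at least $a+b$. Hence, for two of them and large $n$,
\[
 \frac{\|w-w'\|^2}{\tau^2}=\frac{\|v-v'\|^2-(\|v\|-\|v'\|)^2}{\|v\|\,\|v'\|}\ge\frac{d-y}{d+y}-o(1)\ge0.9 .
\]
Select $K'=\min\{K,\lfloor e^{n\alpha^2/10}\rfloor\}$ of the points $w$, and let $\cV_w$ be their Voronoi cells. By the union bound, $\cG_w(\cV_w^c)\le K'e^{-0.9n\alpha^2/8}\to0$. So $\cG_w(\cV_w\setminus\cD_u)\ge1/2$. Applying \eqref{eq:shift} to the complement of this set gives $\cG_0(\cV_w\setminus\cD_u)\ge Q(\tau)$. The cells are disjoint, and therefore
\[
 K'\le\frac{Q(a)}{Q(\tau)}=\exp\big(n(\alpha y+y^2/2)+o(n)\big).
\]
Since $\alpha y+y^2/2<0.06\,\alpha^2$, this forces $K'=K$ for large $n$.
\end{proof}

The next lemma is the central step. It rests on the fact that in $n$ dimensions an estimation error of order $n$ must decrease at a definite speed as the observation time grows. Reweighting the observation in time then produces an output that the given decoder cannot classify.

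\begin{lemma}\label{lem:far}
For large $n$, every prior $\pi$ on the words far from $u$ satisfies
\[
 D(\cG_\pi\|\cG_u)>\frac n2(d+\gamma)^2 .
\]
\end{lemma}

\begin{proof}
Translate $u$ to $0$ and let $\pi$ be the minimising prior. Write $D(\cG_\pi\|\cG_0)=nr^2/2$ with $r>0$, and suppose that $r\le d+\gamma$. All time integrals below are over $[0,1]$ unless indicated.

\emph{Step 1: filtering.} Let $V\sim\pi$, let $W$ be an independent standard Brownian motion in $\RR^n$, and let $Y_t=tV+W_t$. Denote by $\hat V_t$ and $C_t$ the conditional mean and covariance of $V$ given the path of $Y$ up to time $t$. We use three standard facts \cite{LS,EAM}. The innovation $B_t=Y_t-\int_0^t\hat V_{t'}\dd t'$ is a Brownian motion in the filtration of $Y$. The mean satisfies $\mathrm d\hat V_t=C_t\dd B_t$. Finally,
\begin{equation}\label{eq:LR}
 L_\pi(Y_1)=\int\langle\hat V_t,\mathrm dB_t\rangle+\frac12\int\|\hat V_t\|^2\dd t .
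\end{equation}
The left side of \eqref{eq:LR} has mean $nr^2/2$, and its variance is at most $4nS$ by Lemma~\ref{lem:proj}. The stochastic integral has mean zero and variance at most $4nS$. Thus
\begin{equation}\label{eq:conc}
 \int\|\hat V_t\|^2\dd t\quad\text{has mean $nr^2$ and variance $O(n)$.}
\end{equation}
Put $s^2=\EE\|V\|^2/n$ and $m(t)=\EE\Tr C_t/n$. Then $d+y_0\le s\le2\sqrt S$ and
\begin{equation}\label{eq:moments}
 \EE\langle V,\hat V_t\rangle=\EE\|\hat V_t\|^2=n\,(s^2-m(t)).
\end{equation}
Hence $\mu:=\int m=s^2-r^2\ge d\,y_0$, because $\gamma\le y_0/2$. In particular $\pi$ is not a point mass, so $m>0$.

\emph{Step 2: $m$ is far from constant.} The equation for $\hat V_t$ and the Cauchy--Schwarz inequality give
\[
 m'(t)=-\tfrac1n\EE\Tr C_t^2\le-m(t)^2 .
\]
Compare $m$ with $m_*(t)=c/(1+ct)$, where $c=e^\mu-1$. The two functions have the same integral, and $1/m-1/m_*$ is non-decreasing. So there is $t_0$ such that $m\ge m_*$ before $t_0$ and $m\le m_*$ after it. As $m+m_*$ is decreasing,
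\[
 \int(m^2-m_*^2)=\int(m-m_*)\big(m+m_*-m(t_0)-m_*(t_0)\big)\ge0 .
\]
Since $\int m_*^2=e^\mu+e^{-\mu}-2$, we conclude that
\begin{equation}\label{eq:var}
 \int m^2-\mu^2\ge\frac{\mu^4}{12}.
\end{equation}

\emph{Step 3: one vector with two descriptions.} Let $\theta=\alpha/(d+2\gamma)$, and put
\[
 p(t)=\theta s^2+(1-\theta)m(t),\qquad h=p/\|p\|_2,\qquad
 \xi=\int h(t)\,\big(\mathrm dB_t+\theta\hat V_t\dd t\big),
\]
where norms of functions are taken on $[0,1]$. With $U_t=(1-h(t))V-(1-\theta)\hat V_t$, we have
\[
 \mathrm dB_t+\theta\hat V_t\dd t=\mathrm dW_t+U_t\dd t+h(t)V\dd t .
\]
Since $\int h^2=1$, it follows that $\xi=V+\int h(t)(\mathrm dW_t+U_t\dd t)$. Define
\[
 \Lambda_0=\theta\!\int\langle\hat V_t,\mathrm dB_t\rangle+\frac{\theta^2}2\!\int\|\hat V_t\|^2\dd t,\qquad
 \Lambda_1=\int\langle U_t,\mathrm dW_t\rangle+\frac12\int\|U_t\|^2\dd t .
\]
The drifts are bounded, so Girsanov's theorem applies. Under the measure $e^{-\Lambda_0}\PP$, the process with increments $\mathrm dB_t+\theta\hat V_t\dd t$ is a Brownian motion, and so $\xi\sim\cG_0$. Under $e^{-\Lambda_1}\PP$, the process with increments $\mathrm dW_t+U_t\dd t$ is a Brownian motion in the filtration of $(V,W)$. It is then independent of $V$, whose law is unchanged, and so $\xi\sim\cG_\pi$.

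\emph{Step 4: the cost of the second description.} Write $\EE\int\|U_t\|^2\dd t=n\rho^2$ with $\rho\ge0$. We use \eqref{eq:moments} and the identity $\int(1-h)^2=2\int(1-h)$ to get
\[
 \rho^2=(1-\theta)^2r^2+2\int(1-h)p=(1-\theta)^2r^2-2\big(\|p\|_2-\|p\|_1\big).
\]
As $0<p\le s^2$, inequality \eqref{eq:var} gives
\[
 2\big(\|p\|_2-\|p\|_1\big)\ge\frac{\|p\|_2^2-\|p\|_1^2}{s^2}\ge\frac{(1-\theta)^2\mu^4}{12s^2}.
\]
Now $r\le s\le2\sqrt S$ and $1-\theta\ge\beta/d$. By \eqref{eq:constants},
\[
 \rho\le(1-\theta)\Big(r-\frac{\mu^4}{24s^2r}\Big)\le(1-\theta)(d+2\gamma-\kappa)\le\beta+2\gamma-\frac{\beta\kappa}d\le\beta-\gamma .
\]

\emph{Step 5: the contradiction.} Choose $\epsilon>0$, independent of $n$, with $\theta^2(d+\gamma)^2\le\alpha^2-4\epsilon$ and $(\beta-\gamma)^2\le\beta^2-4\epsilon$. Consider the event
\[
 \Omega=\big\{\Lambda_0\le n(\alpha^2/2-\epsilon),\ \ \Lambda_1\le n(\beta^2/2-\epsilon)\big\}.
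\]
The stochastic integrals in $\Lambda_0$ and $\Lambda_1$ are centred and have variance $O(n)$. By \eqref{eq:conc}, the first condition holds with probability $1-o(1)$. By Markov's inequality, $\int\|U_t\|^2\dd t\le n(\beta^2-3\epsilon)$ with probability at least $\epsilon/\beta^2$. Hence $\PP(\Omega)\ge\epsilon/\beta^2-o(1)$.

On the other hand, splitting $\Omega$ according to whether $\xi\in\cD_u$ and using Step~3 gives
\[
 \PP(\Omega)\le e^{n(\alpha^2/2-\epsilon)}\,\cG_0(\cD_u^c)+e^{n(\beta^2/2-\epsilon)}\,\cG_\pi(\cD_u)\le e^{-n\epsilon+o(n)} .
\]
The two bounds are incompatible for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
We build one test against the far words and another against the near ones. If either class is empty, the corresponding test always accepts.

\emph{Far words.} Let $\eta=d\gamma/(2\sqrt S)$. By Lemmas~\ref{lem:proj} and~\ref{lem:far}, $u$ can be separated from its far words with errors $(e^{-nd^2/2},e^{-n\eta^2/2})$. The original decoder does so with errors $(Q(a),Q(b))$. We interpolate between the two.

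Fix any prior $\pi$ on the far words. As $g_\pi$ is increasing, $e^{g_\pi(z-1)}\varphi(z)\le\lambda_\pi(z)$ for $z\ge1$. So, with $z_0=a-1$ and $z_1=Q^{-1}(e^{-nd^2/2})-1=d\sqrt n+o(\sqrt n)$,
\[
 g_\pi(z_0)\le\tfrac n2(\alpha^2-\beta^2)+o(n),\qquad g_\pi(z_1)\le\tfrac n2(d^2-\eta^2)+o(n).
\]
The convex function $g_\pi$ lies below its chord. For $z=\zeta\sqrt n\in[z_0,z_1]$ this gives
\[
 g_\pi(z)-\frac{z^2}2\le-\frac n2\psi(\zeta)+o(n),\qquad \psi(\zeta):=(d-\zeta)^2+\frac{\eta^2(\zeta-\alpha)}{\beta}.
\]
We have $\psi>(d-\alpha')^2$ everywhere on $[\alpha,\alpha']$. Define $x_0>0$ by
\[
 (d-\alpha'+x_0)^2=\min_{\alpha\le\zeta\le\alpha'}\psi(\zeta).
\]
It depends continuously on $(\alpha,\beta,\alpha',S)$. Integrate the bound on $g_\pi$ from $z_0$ to $\alpha'\sqrt n$, and use $\lambda_\pi(z_0)\le Q(b)$ and $\psi(\alpha)=\beta^2$. Uniformly in $\pi$, we obtain
\[
 \lambda_\pi(\alpha'\sqrt n)\le\exp\big(-\tfrac n2(d-\alpha'+x_0)^2+o(n)\big).
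\]
By Lemma~\ref{lem:profile}(ii), a single set separates $u$ from all its far words with this second error and with first error $Q(\alpha'\sqrt n)$.

\emph{Near words.} For $v$ near $u$, put $y_{uv}=\max\{0,\|v-u\|/\sqrt n-d\}$. Split $[0,y_0]$ into $n$ equal intervals and apply Lemma~\ref{lem:near}, noting that $\alpha+y_0/2\le\alpha'$. This shows that
\[
 H:=1+\max_u\sum_{v\text{ near }u}e^{-n\alpha'y_{uv}}=e^{o(n)} .
\]
Mark each code word independently with probability $e^{-n\alpha'x}/(2H)$. Keep a marked word $u$ if
\begin{equation}\label{eq:keep}
 \sum_{v\text{ marked and near }u}e^{-n\alpha'(y_{uv}-x)}<1 .
\end{equation}
This sum is independent of the mark of $u$ and has mean at most $1/2$. So some outcome keeps at least $Ne^{-n\alpha'x}/(4H)$ words. They form the new code book.

Let $u$ be kept. By \eqref{eq:keep}, every kept $v$ near $u$ has $y_{uv}>x$. Intersect, over all such $v$, the half-spaces
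\[
 \Big\{z:\ \Big\langle z-u,\frac{v-u}{\|v-u\|}\Big\rangle\le(\alpha'+y_{uv}-x)\sqrt n\Big\}.
\]
Under each of these $\cG_v$, the intersection has probability at most $Q((d-\alpha'+x)\sqrt n)$. Under $\cG_u$, its complement has probability at most
\[
 \sum_v e^{-n(\alpha'+y_{uv}-x)^2/2}\le e^{-n\alpha'^2/2}\sum_v e^{-n\alpha'(y_{uv}-x)}\le e^{-n\alpha'^2/2}.
\]
The new decoder accepts $u$ when both tests do. It has the required exponents.
\end{proof}

\subsection{Recovering the rate}\label{ssec:puncture}
Theorem~\ref{thm:thin} gains $x$ in $d$ and loses $\alpha'x$ in rate. We now convert in the opposite direction.

\begin{lemma}\label{lem:puncture}
Let the channel be regular, and let $R>0$ be achievable at $(\alpha,\beta)$ with $\alpha,\beta>0$. For all large integers $q$, the rate $(1+1/q)R$ is achievable at $(\alpha,\beta_q)$, where
\[
 \beta_q=\sqrt{\beta^2-\frac{4(S+\sqrt S)}q}-\frac{\sqrt S}q .
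\]
\end{lemma}

\begin{proof}
Given $n$, put $k=\lfloor n/q\rfloor$ and take the code of length $n'=n+k$, in the coordinates of \eqref{eq:model}. Divide its first $(q+1)k$ coordinates into the $q+1$ residue classes modulo $q+1$. For one class $J$, the average of $\|v_J\|^2$ over the code is at most $n'S/(q+1)\le nS/q$. By Markov's inequality, at least $N/(n+1)$ words have $\|v_J\|^2\le(n+1)S/q$. Keep these words and delete the coordinates in $J$. Any two kept words satisfy $\|u_J-v_J\|\le\Delta_J:=2\sqrt{(n+1)S/q}$.

To test for $u$, the receiver fills the deleted coordinates with $u_J+\tilde Z$ and applies $\cD_u$. Here $\tilde Z$ is a standard Gaussian vector in $\RR^k$ conditioned on $\|\tilde Z\|^2\le k$, an event of probability at least $1/2$. The density of $u_J+\tilde Z$ is at most twice that of $\cN(u_J,I_k)$. It is also at most $2\exp(\Delta_J\sqrt k+\Delta_J^2/2)$ times that of $\cN(v_J,I_k)$. The new errors are therefore at most
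\[
 2\lambda_1\qquad\text{and}\qquad\lambda_2\exp\Big(\frac{2n(S+\sqrt S)}q+O(1)\Big).
\]
For large $q$ both tend to zero, so the punctured words are distinct. By Lemma~\ref{lem:profile}(ii), deterministic decoders do equally well.

It remains to restore the power constraint. If the $i$-th surviving coordinate had index $i'$, then $i'/n'=i/n+O(1/n)$. Regularity gives $\nu_{n',i'}/\nu_{n,i}\to1$ uniformly in $i$. So the words satisfy \eqref{eq:model} at length $n$ after multiplication by a common factor $\theta=(1+1/q)^{-1/2}-o(1)$. Translate the decoding set of $u$ by $-(1-\theta)u$. The first error does not change. Relative to this set, a competing word has moved by at most
\[
 2(1-\theta)\sqrt{n'S}\le\sqrt{nS}/q+o(\sqrt n).
\]
Inequality \eqref{eq:shift} now gives the claimed second exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R=R(E_1,E_2)$, which is positive and finite. Let $C=4S+2\sqrt S$ and $\alpha''=\sqrt{2E_1'}\le d$. Condition \eqref{eq:condition} reads $R\beta>C\alpha$. If $\alpha=0$, we first use Proposition~\ref{prop:exchange} to pass to $(t,\beta-t)$ with a small $t>0$, keeping the number $R$. So we may assume that $0<\alpha<\alpha''$, that $R\beta>C\alpha$, and that every rate below $R$ is achievable at $(\alpha,\beta)$.

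Choose $\alpha'\in(\alpha,\alpha'')$ close to $\alpha$, and then a number $c$, so that
\[
 C/\beta<c<R/\alpha' .
\]
Since $\beta\le2\sqrt S$,
\[
 \lim_{q\to\infty}q(\beta-\beta_q)=\frac{2(S+\sqrt S)}\beta+\sqrt S\le\frac C\beta<c .
\]
By Lemma~\ref{lem:puncture}, for large $q$ every rate below $(1+1/q)R$ is achievable at $(\alpha,\beta-c/q)$.

Apply Theorem~\ref{thm:thin} at this point, with $x=c/q$. This is allowed for large $q$, because $x_0(\alpha,\beta-c/q,\alpha',S)$ has a positive limit. We find that every rate below
\[
 R+\frac{R-\alpha'c}{q}
\]
is achievable at $(\alpha',d-\alpha')$. This number exceeds $R$. By Proposition~\ref{prop:exchange}, the same rates are achievable at $(\alpha'',d-\alpha'')$.
\end{proof}

\subsection{Stein and Sanov regimes, and small exponents}\label{ssec:consequences}

\begin{corollary}\label{cor:regular}
For a regular channel, the following hold.

(i) If $E>0$ and $R(0,E)>0$, then $R(0,E)<R(E_1,E_2)$ whenever $E_1>0$ and $\sqrt{E_1}+\sqrt{E_2}=\sqrt E$. In particular, $R(0,E)<R(E,0)$.

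(ii) There is $E_*>0$ such that $R(E_1,E_2)<R(E_2,E_1)$ for all $0\le E_1<E_2\le E_*$.
\end{corollary}

\begin{proof}
In (i), the right side of \eqref{eq:condition} vanishes at the point $(0,E)$. For (ii), regularity implies that the ellipsoid \eqref{eq:model} contains a ball of radius proportional to $\sqrt n$. So the AWGN constructions of \cite{CDBW-Gauss,CDBW-opt} apply, and they give $R(E,E)\to\infty$ as $E\to0$. Choose $E_*$ with $R(E_*,E_*)\ge4S+2\sqrt S$. The rate is non-increasing in each exponent, so \eqref{eq:condition} holds for $0\le E_1<E_2\le E_*$.
\end{proof}

For a channel that is not regular we cannot puncture, but differentiability serves as a substitute. For $R>0$, let $E_{\rm St}(R)$ be the supremum of all $E$ for which $(R,0,E)$ is achievable. Define $E_{\rm Sa}(R)$ in the same way with $(R,E,0)$.

\begin{corollary}\label{cor:general}
For every linear Gaussian channel with $P\max_i\nu_{n,i}$ bounded, $E_{\rm Sa}(R)\ge E_{\rm St}(R)$ for all $R>0$. The inequality is strict for almost every $R$ with $E_{\rm St}(R)>0$.
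\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:exchange}. The function $\sqrt{2E_{\rm St}}$ is bounded and monotone, hence differentiable almost everywhere. Let $R$ be a point of differentiability at which its value $d_0$ is positive. For some $K>0$ and all small $\delta>0$, the rate $R+\delta$ is achievable at $(0,d_0-K\delta)$.

Fix $0<\alpha<\alpha'<\min\{d_0,1/K\}$. By Proposition~\ref{prop:exchange}, $R+\delta$ is achievable at $(\alpha,d_0-\alpha-K\delta)$. For small $\delta$, Theorem~\ref{thm:thin} applies with $x=\delta/\alpha'$. One more use of Proposition~\ref{prop:exchange} gives
\[
 \sqrt{2E_{\rm Sa}(R)}\ge d_0-K\delta+\delta/\alpha'>d_0 . \qedhere
\]
\end{proof}

The gains produced by these proofs are small. The following direct estimate shows that the true gap can be substantial.

\begin{proposition}\label{prop:example}
For the AWGN channel with $S=P/\sigma^2$ and any $R>0$,
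\[
 E_{\rm Sa}(R)\ge S(1-\sqrt{2R})-R,\qquad E_{\rm St}(R)+\sqrt{2R\,E_{\rm St}(R)}\le S+R .
\]
\end{proposition}

\begin{proof}
Shannon's packing bound \cite{Shannon} gives $N=e^{nR+o(n)}$ words of norm $\sqrt{nS}$ with inner products at most $nS\sqrt{1-e^{-2R}}\le nS\sqrt{2R}$. Let $Z\sim\cG_0$, and let $V\sim\pi$ be independent of $Z$ and supported on words other than $u$. Then
\[
 D(\cG_\pi\|\cG_u)=\tfrac12\EE\|V-u\|^2-I(V;V+Z)\ge nS(1-\sqrt{2R})-\ln N .
\]
Lemma~\ref{lem:proj} with $b=1$ proves the first bound.

For the second, take codes achieving $(R,0,E)$ with $E>0$, reduced to size $N=e^{nR+o(n)}$. The function
\[
 F_u(z)=\max_{v\ne u}\big[\langle v-u,z\rangle-\tfrac12\|v-u\|^2\big]
\]
is $2\sqrt{nS}$-Lipschitz. Since $\cG_u(\cD_u)$ is bounded away from zero, concentration gives
\begin{equation}\label{eq:stein}
 N\lambda_2\ge\sum_{v\ne u}\cG_v(\cD_u)\ge\EE\big[e^{F_u(Z)};\,u+Z\in\cD_u\big]\ge e^{\EE F_u(Z)-O(\sqrt n)} .
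\end{equation}
Let $v(Z)$ maximise $\langle v,Z\rangle$ over the code. Squared distances are at least $2nE-o(n)$. The Sudakov--Fernique comparison with independent Gaussians \cite[Ch.~13]{BLM} therefore yields $\EE\langle v(Z),Z\rangle\ge n\sqrt{2RE}-o(n)$.

Both this maximum and the centred variable $\langle u,Z\rangle$ have variance at most $nS$. So $\PP\{v(Z)=u\}\to0$ uniformly in $u$. By Cauchy--Schwarz, that event contributes $o(n)$ to $\EE F_u(Z)$, and hence
\[
 \EE F_u(Z)\ge n\sqrt{2RE}-\tfrac12\EE\|v(Z)-u\|^2-o(n).
\]
When $u$ is averaged over the law of $v(Z)$, the term $\frac12\EE\|v(Z)-u\|^2$ becomes $\EE\|v(Z)-\EE v(Z)\|^2\le nS$. So it is at most $nS$ for some $u$. For this $u$, \eqref{eq:stein} gives $R-E\ge\sqrt{2RE}-S$.
\end{proof}

For example, at $S=10^{-2}$ and $R=10^{-3}$ we obtain $E_{\rm St}(R)\le0.721\,S$ and $E_{\rm Sa}(R)\ge0.855\,S$.

\section{Conclusions}
The two errors of deterministic identification do not cost the same. On every regular Gaussian channel, the Stein regime is strictly the worst way to split $\sqrt{E_1}+\sqrt{E_2}$ whenever it supports a positive rate. For small exponents, the rate--reliability function is asymmetric at every point off the diagonal. These differences concern the linear rate, so they are compatible with the leading-order results of \cite{CDBW-opt}.

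Theorem~\ref{thm:main} also limits a method of proof. A converse that uses only the minimum distance implied by the errors gives the same bound along the whole curve $\sqrt{E_1}+\sqrt{E_2}=\text{const}$. On a regular channel it therefore cannot be tight at any point satisfying \eqref{eq:condition}.

We have not determined $R(E_1,E_2)$, and we do not know whether \eqref{eq:condition} can be weakened to positivity of the rate. The condition comes from the near words alone, whose removal costs about $\alpha$ in rate per unit gain in $d$. When $\alpha$ is large, puncturing no longer repays this cost. Whether the rate then becomes constant on a part of the curve remains open.

\end{document}
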